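# Projection-free Online Exp-concave Optimization with Near-Optimal Regret for Approximately Low-Rank Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization with exp-concave losses when the feasible set is accessible only through a linear optimization oracle (LOO). Let $\Omega_\rho$ be the sum of all but the $\rho$ largest eigenvalues of the gradient covariance after $T$ rounds. For smooth losses, Garber and Kretzu (2023) obtained regret $\widetilde O(\rho^{2/3}T^{2/3}+T^{1/3}\sqrt{\Omega_\rho}+\rho^{-2/3}\Omega_\rho)$ with $O(T)$ oracle calls. We give a deterministic algorithm that, for large $T$, uses $T$ calls and has regret
$$O(\rho\log T)+\widetilde O\big(T^{1/4}\sqrt{\Omega_\rho}\big)$$
simultaneously for all $1\le\rho\le T^{1/4}$, in any ambient dimension $n$. It needs no smoothness and evaluates gradients only at feasible points. For a given $\rho$, the space and the average time per round are $\widetilde O(\rho n)$. We extend the bound to a budget of $Q$ calls and prove a lower bound that matches it, up to logarithmic factors, when $\rho^4\operatorname{polylog}T\le Q\le T^2$.

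## 1 Introduction

Projection-free algorithms for online convex optimization replace projections onto the feasible set $\mathcal K\subset\mathbb R^n$ by calls to a linear optimization oracle (LOO), which is much cheaper for many structured sets. With $O(T)$ calls in $T$ rounds, regret $O(T^{3/4})$ is attainable for convex losses (Hazan and Kale, 2012; Garber and Kretzu, 2022). Rates of order $T^{2/3}$ are known at the price of factors depending on the dimension or on the shape of $\mathcal K$ (Hazan and Minasyan, 2020; Mhammedi, 2022). Recent lower bounds show that $T^{3/4}$ cannot be improved uniformly in the dimension (Sinha, 2026; Weibel et al., 2026). More generally, $Q\le T^2$ calls give minimax regret $\Theta(T/Q^{1/4})$ (Aggarwal, 2026).

Faster dimension-free rates therefore require structure. For exp-concave losses, Online Newton Step (ONS) has regret $O(n\log T)$ using projections (Hazan et al., 2007), and its sketched version benefits from gradients that lie close to a $\rho$-dimensional subspace (Luo et al., 2016). Closeness is measured by the *spectral tail*
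$$\Omega_\rho=\sum_{i>\rho}\lambda_i\Big(\sum_{t=1}^T\nabla_t\nabla_t^\top\Big),$$
where $\nabla_t$ is the gradient observed in round $t$.

Garber and Kretzu (2023) brought this approach to the LOO model. Suppose the losses are $\alpha$-exp-concave and $\beta$-smooth, the gradients have norm at most $G$, and $\mathcal K$ has radius $R$. Write $\kappa=\max\{4GR,2/\alpha\}$. Their main theorem gives regret
$$\widetilde O\Big((\beta R^2+\kappa\rho^{2/3})T^{2/3}+RT^{1/3}\sqrt{\Omega_\rho}+\kappa G^{-2}\rho^{-2/3}\Omega_\rho\Big).\tag{1}$$
We know of no published improvement of this bound.

Our main contribution is to determine the cost of the spectral tail. With $T$ calls, and for all $\rho$ up to $T^{1/3}/\operatorname{polylog}T$ at once, we obtain regret
$$O(\kappa\rho\log T)+\widetilde O\big(R(T^{1/4}+\rho)\sqrt{\Omega_\rho}\big).\tag{2}$$
For $\rho\le T^{1/4}$ we prove a matching lower bound. For example, Garber and Kretzu single out the case of small $\rho$ and $\Omega_\rho=O(T^{2/3})$. There the regret drops from $T^{2/3}$ to $T^{7/12}$, and the exponent $7/12$ is optimal. Table 1 summarizes the comparison.

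| Reference | Losses | Additional runtime | Regret |
|---|---|---|---|
| Hazan and Kale (2012) | convex | $nT$ | $T^{3/4}$ |
| Hazan and Minasyan (2020) | convex, smooth | $nT$ | $\sqrt n\,T^{2/3}$ |
| Garber and Kretzu (2023) | exp-concave, smooth | $n^2T$ | $\rho^{2/3}T^{2/3}+T^{1/3}\sqrt{\Omega_\rho}+\rho^{-2/3}\Omega_\rho$ |
| Same, with sketching | exp-concave, smooth | $\rho nT$ | $\rho^{2/3}T^{2/3}+T^{1/3}\sqrt{\rho\Omega_\rho}+\rho^{1/3}\Omega_\rho$ |
| **Theorem 1** | exp-concave | $\rho nT$ | $\rho+T^{1/4}\sqrt{\Omega_\rho}$ |
| **Theorem 2** (lower bound) | exp-concave, smooth | unrestricted | $\rho+T^{1/4}\sqrt{\Omega_\rho}$ |

*Table 1: Bounds for $O(T)$ LOO calls and a given $\rho\le T^{1/4}$. Logarithmic factors and the dependence on $G,R,\alpha,\beta$ are omitted.*

The technical difficulty is that the two parts of the spectrum make conflicting demands. In the leading directions the learner must move accurately in every round. The tail has unbounded dimension, and there a budget of $Q$ calls pays for only about $\sqrt Q$ sufficiently accurate points. Recomputing such a point after every small move would multiply the tail term by a power of $\rho$.

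We avoid this loss by playing a mixture of points maintained at geometrically decreasing scales. Points that are refreshed often have small weight, so they can be computed coarsely. The mixture also overshoots the Newton step. Sustained motion then earns negative regret, which limits the number of refreshes.

Several ingredients come from earlier work.

- The revocable rank-one updates of Section 2.3, including the continuous move and the cancellation in the potential, are adapted from the work of Gupta et al. (2026) on online inverse optimization. Pruning cuts is an older idea; see Atkinson and Vaidya (1995).
- Separation-or-decomposition procedures appear in Garber (2017) and Hazan et al. (2018). Halbey et al. (2026) build on them for offline minimization in fixed dimension. We recover the decomposition in the manner of Nemirovski et al. (2010).
- Blocks and infeasible iterates follow Garber and Kretzu (2022, 2023), and sketching follows Luo et al. (2016).

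**Other projection-free oracles.** Mhammedi and Gatmiry (2022) and Wang et al. (2025) also reduce the cost of the projections in ONS. Their methods use access to $\mathcal K$ other than linear optimization, so their guarantees are not comparable with ours.

## 2 Preliminaries

### 2.1 Notation

We write $\|x\|_A=\sqrt{x^\top Ax}$, and $\mathcal B$ is the Euclidean unit ball. Eigenvalues are in decreasing order, with $\lambda_i=0$ for $i>n$. We assume $T\ge2$ and put $L=\log(2T)$. The notation $\widetilde O$ hides powers of $L$ only, and $C$ is an absolute constant that may change between occurrences. Arithmetic is exact, and an SVD of an $r\times n$ matrix counts as $O(r^2n)$ operations.

### 2.2 Problem setup: online exp-concave optimization with a LOO

The set $\mathcal K\subseteq R\mathcal B$ is convex and compact. The learner knows a point $x_0\in\mathcal K$ and has an oracle that optimizes linear functions over $\mathcal K$. In round $t$ it plays $x_t\in\mathcal K$ and observes a subgradient $\nabla_t$ of the loss $f_t$ at $x_t$. Its regret is $\mathcal R_T=\sum_tf_t(x_t)-\min_{u\in\mathcal K}\sum_tf_t(u)$.

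**Assumption 1.** For known $G$ and $\kappa\ge4GR$, we have $\|\nabla_t\|\le G$ and, for all $u\in\mathcal K$,
$$f_t(x_t)-f_t(u)\le r_t(u):=\langle\nabla_t,x_t-u\rangle-\frac1{2\kappa}\langle\nabla_t,x_t-u\rangle^2 .$$

This holds for $\alpha$-exp-concave losses with $\kappa=\max\{4GR,2/\alpha\}$ (Hazan, 2019, Chapter 4), and it follows from the assumptions of Garber and Kretzu (2023). In the algorithms and proofs we rescale to $G=R=1$, so that $|r_t(u)|\le3$.

As in (1), $\Omega_\rho$ refers to the gradients that the algorithm observes. For losses $f_t(x)=\phi_t(\langle a_t,x\rangle)$ with $|\phi_t'|\le1$, it is at most the spectral tail of $\sum_ta_ta_t^\top$, whichever algorithm is used.

### 2.3 Online Newton step with revocable cuts

A *state* consists of a point $y$, a base matrix $B\succ0$, and a list $\mathcal C$ of *cuts*. A cut $(c,z)$ represents the inequality $\langle c,z-u\rangle\ge0$. The metric of the state is $A=B+\sum_{\mathcal C}cc^\top$. For each cut, define
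$$p=\langle c,z-y\rangle,\qquad m(u)=\langle c,z-u\rangle,\qquad\psi(u)=p^2+2(1-p)m(u).$$
Since $\langle c,y-u\rangle=m(u)-p$, the potential of the state has two forms:
$$\Phi(u):=\|y-u\|_B^2+\sum_{\mathcal C}\psi(u)=\|y-u\|_A^2-\sum_{\mathcal C}\big(m(u)^2-2m(u)\big).$$

We use two operations. Between operations, every listed cut has $p<1/2$.

- **Push$(h)$.** Move $y$ with velocity $-A^{-1}h$ for one unit of time. Whenever the value $p$ of a cut reaches $1$, remove that cut and update $A$. At the end, remove all cuts with $p\ge1/2$.
- **Cut$(a,z,M)$.** Set $c=a/(\sqrt{15}\,\|a\|_{A^{-1}})$ and $p=\langle c,z-y\rangle$. Append $(c,z)$ and call Push$((1-p)c)$. Then remove the new cut if it is *long*, meaning $\|c\|_{M^{-1}}>1/6$.

The path of a Push is piecewise linear. Removing a cut subtracts its current value $\psi(u)$ from $\Phi(u)$, and $p\le1$ at that moment. We account for removals separately from all other changes.

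**Lemma 1.** The following hold for every $u\in\mathbb R^n$.

1. Apart from removals, Push$(h)$ changes $\Phi(u)$ by at most $-2\langle h,y-u\rangle+\|h\|_{B^{-1}}^2$. If $\|h\|_{A^{-1}}\le1/2$, it moves $y$ to $y-A^{-1}h$, and the change equals $-2\langle h,y-u\rangle+\|h\|_{A^{-1}}^2$.
2. If $\|z-y\|_A\le1/9$, then apart from removals Cut$(a,z,M)$ changes $\Phi(u)$ by at most $1/8$. If $z=y$, the change equals $1/16$.
3. Suppose the list starts empty, $B\succeq B_0\succ0$ throughout, and $\bar M\succeq B_0$ dominates every $M$ passed to Cut. Then $|\mathcal C|\le32\log\det(\bar MB_0^{-1})$ between operations.

*Proof.* Along a Push, the derivative of $\Phi(u)$ at time $s$ is $-2\langle h,y(s)-u\rangle$. Moreover,
$$\langle h,y(0)-y(s)\rangle=\int_0^s\|h\|^2_{A(s')^{-1}}\,ds'\le s\|h\|_{B^{-1}}^2 .$$
Integration gives the first bound. Every listed cut has $\|c\|_{A^{-1}}\le1$. So if $\|h\|_{A^{-1}}\le1/2$, no value $p$ reaches $1$, and $A$ is constant during the move. This proves Item 1.

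In Item 2 we have $|p|\le1/(9\sqrt{15})<1/32$. Appending the cut adds $\psi(u)$, and in the new metric $\|c\|_{A^{-1}}^2=1/16$. By Item 1 the total change is
$$\psi(u)-2(1-p)(m(u)-p)+\frac{(1-p)^2}{16}=1-\frac{15}{16}(1-p)^2\le\frac1{16}+2|p|.$$
Afterwards the new cut has $p$-value $p+(1-p)/16<1/2$.

For Item 3, let $c_1,\dots,c_r$ be the listed cuts in order of insertion. Just before $c_i$ was inserted, $A\succeq B_0+\sum_{j<i}c_jc_j^\top$. No listed cut is long, so
$$(16/15)^r\det B_0\le\det\Big(B_0+\sum_ic_ic_i^\top\Big)\le\det\Big(\bar M+\sum_ic_ic_i^\top\Big)\le e^{r/36}\det\bar M .$$
Finally, $\log(16/15)-1/36>1/32$. ∎

## 3 Efficient LOO-based Tracking of the Newton Step

We first show how to replace one infeasible point by a feasible one, at a cost governed by a log-determinant. We then show how to follow a moving point at little extra cost.

### 3.1 Separation or decomposition in a matrix norm

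**Algorithm 1: Test$(z,N,s)$,** for $s\ge1$ and $N\succeq sI$.

1. If $\|z\|>3$, return the *direction* $z$.
2. Start a fresh state with point $w=0$, base matrix $sN^{-1}$ and no cuts. Repeat $H=\lceil s+128\log\det(N/s)\rceil$ times:
   - Call the LOO for $v\in\arg\max_{x\in\mathcal K}\langle w,x\rangle$.
   - Set $b=v-z+2N^{-1}w/\|w\|_{N^{-1}}$, omitting the last term if $w=0$.
   - If $\langle b,w\rangle<0$, return the *direction* $w$. If $b=0$, return the *point* $v$. Otherwise call Cut$(b,w,I)$.
3. Write the $i$th cut vector as $c_i=\tau_ib_i$. Let $p_i$ be its $p$-value at removal, or at the end if it is still listed. Return the *point* $\sum_i\pi_iv_i/\sum_i\pi_i$, where $\pi_i=(1-p_i)\tau_i$.

**Lemma 2.** Test$(z,N,s)$ makes $O(s+\log\det(N/s))$ LOO calls. It returns either a point $x\in\mathcal K$ with $\|x-z\|_N\le38$, or a direction $a\ne0$ with $\langle a,z-u\rangle\ge2\|a\|_{N^{-1}}$ for all $u\in\mathcal K$.

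*Proof.* In Step 1, $\langle z,z-u\rangle\ge2\|z\|\ge2\|z\|_{N^{-1}}$. In Step 2 we have $\langle b,w\rangle=\langle w,v-z\rangle+2\|w\|_{N^{-1}}$ and $\|b-(v-z)\|_N\le2$. These justify both returns, and they also give $\|b\|\le6$.

Suppose Step 3 is reached, and put $B=sN^{-1}$. By Lemma 1(2), for all $u\in\mathbb R^n$,
$$\|w-u\|_B^2+\sum_{i=1}^H\big(p_i^2+2(1-p_i)\langle c_i,w_i-u\rangle\big)=\|u\|_B^2+\frac H{16}.$$
Comparing the terms linear in $u$ gives $\sum_i\pi_ib_i=-Bw$. Now set $u=0$. Since $p_i\le1$ and $\langle c_i,w_i\rangle\ge0$, we get $\|w\|_B^2+\sum_ip_i^2\le H/16$.

Hence at most $H/4$ cuts have $p_i\ge1/2$. By Lemma 1(3) with $\bar M=I$, at most $H/4$ cuts are still listed. Each of the others is long, so it has $\tau_i\ge1/36$ and $\pi_i\ge1/72$. Thus $\sum_i\pi_i\ge H/144$.

Also $\|Bw\|_N=\sqrt s\,\|w\|_B\le H/4$. The returned point is a convex combination of oracle answers, and its $N$-distance from $z$ is at most $2+(H/4)/(H/144)=38$. ∎

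### 3.2 Playing a block of rounds

Fix an integer $\rho\ge1$ and set
$$\Lambda=\lceil16\rho L\rceil,\qquad J=\lceil\log_4(4\rho)\rceil,\qquad\theta=1/400,\qquad\gamma_j=5(1+j/J).$$
Fix also $k\in[\Lambda,T]$, so that $4\rho\le4^J\le16\rho\le k$.

A block receives numbers $\eta>0$ and $1/T\le\nu\le\mu$, a matrix $0\preceq W\preceq TI$ of rank $d\le4\rho$, and a state $(y,B,\mathcal C)$ with metric $A$. The base matrix $B$ and the accuracy matrix $M$ are
$$B=k(I+W/\mu)\preceq M=k(I+W/\nu).$$
All of these stay fixed during the block. Let $U\in\mathbb R^{n\times d}$ have columns $U_i$ spanning $A^{-1}\operatorname{range}(W)$, with $U^\top AU=I$.

For $1\le s\le k$ and an orthogonal projector $\Pi$, *testing $z$ at $(s,\Pi)$* means calling Test$(z,N,s)$ with
$$N=k\Pi+s(I-\Pi)+kW/\nu\preceq M.$$
The *error* of a test is the returned point minus $z$. With $h_t=\eta\nabla_t$, the *charge* of round $t$ is
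$$q_t=\|h_t\|_{B^{-1}}^2+\|h_t\|_{M^{-1}}+\min\{1,\ell_t(\nu)\},\qquad\ell_t(\epsilon)=\nabla_t^\top(\epsilon I+W)^{-1}\nabla_t .$$

**Algorithm 2: One block.** The block ends immediately if a test returns a direction.

1. Test $y$ at $(k,0)$, and call the result the *center point*.
2. Test the $2d$ points $y\pm U_i/10$ in turn at $(k4^{-J},\Pi)$, where $\Pi$ projects onto the span of the earlier errors in this step. Call the results *axis points*.
3. Set $\xi_0=\dots=\xi_J=0\in\mathbb R^d$ and $\chi=0$. In each round $t$:
   - For each $j<J$, if this is the first round or $\xi_j$ has changed, test $y-2^{j+2}\gamma_jU\xi_j$ at $(\min\{k,kJ^24^{-j}\},0)$. The result is the new *level-$j$ point*.
   - Play the following mixture $x_t$. The level-$j$ point has weight $2^{-j-2}$. The axis point for $y-\operatorname{sign}(\xi_J(i))U_i/10$ has weight $100|\xi_J(i)|$. The center point has the remaining weight.
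   - Add $U^\top h_t$ to $\xi_J$. For $j=J,\dots,1$, if $\|\xi_j\|>\theta2^{-j}$, perform a *carry*: add $\xi_j$ to $\xi_{j-1}$, set $\xi_j=0$, and add $4^{-j}/J$ to $\chi$.
   - Round $t$ *closes* the block if $\|\xi_0\|>\theta$, or $\chi\ge1$, or the total charge of the block is at least $\theta$.

Level $j$ is refreshed about $4^j$ times, at a cost of about $k4^{-j}$ calls each time, so the levels cost roughly the same. The projectors in Step 2 make the large parts of the axis errors mutually orthogonal, so that they average out in the mixture. The next lemma is proved in Appendix A.

**Lemma 3.** Algorithm 2 has the following properties.

1. Every tested point satisfies $\|z-y\|_A\le1/10$. Every play satisfies $x_t\in\mathcal K$ and $\|x_t-y\|_B\le C$.
2. After any round, let $h=\sum h_t$ and $q=\sum q_t$, summed over the block so far. Then
$$2\sum_t\langle h_t,x_t-y\rangle\le-5\|U^\top h\|^2-5\theta^2\chi+Cq .$$
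3. The block makes $O(kJ^3+\rho\Lambda J)$ LOO calls.

## 4 LOO-based Online Newton Step

We obtain $W$ from Frequent Directions (Ghashami et al., 2016). Store $W=S^\top S$ and append each gradient as a row of $S$. When $S$ has $4\rho$ rows, lower all eigenvalues of $W$ by $\delta=\lambda_{2\rho}(W)$, truncate them at zero, and refactor with fewer than $2\rho$ rows.

Let $\Delta$ be the sum of the values $\delta$, and let $V$ be the sum of the inserted matrices $\nabla_t\nabla_t^\top$. Each reduction removes trace between $2\rho\delta$ and $4\rho\delta$. Therefore
$$0\preceq V-W\preceq\Delta I,\qquad\operatorname{Tr}(V-W)\le4\rho\Delta,\qquad\Delta\le\Omega_\rho/\rho .\tag{3}$$
The last bound follows from $2\rho\Delta\le\operatorname{Tr}(V-W)\le\rho\Delta+\Omega_\rho$, which uses both $V-W\preceq\Delta I$ and $V-W\preceq V$.

**Algorithm 3: LOO-based ONS,** with parameters $\rho,k$. Run epochs with $P=2\kappa\Lambda,\,4\kappa\Lambda,\,8\kappa\Lambda,\dots$ until the horizon is reached. An epoch proceeds as follows, where $C_0$ is an absolute constant.

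1. Set $\eta=k/P$, $\mu=P^2/\Lambda$ and $\nu=\mu k/T$. Start with $y=x_0$, $B=kI$, no cuts and an empty sketch.
2. Repeat $\lceil C_0k\rceil$ times:
   - Run Algorithm 2 with a frozen copy $W$ of the sketch. Insert each observed gradient into the running sketch, and *abort* the epoch as soon as $\Delta>\nu/2$.
   - Replace $B$ by $k(I+W'/\mu)$, where $W'$ is the running sketch.
   - Call Push$(h')$, where $h'$ sums $h_t$ over the non-closing rounds of the block.
   - If round $t$ closed the block, call Push$(h_t)$. If instead a test of $z$ returned a direction $a$, call Cut$(a,z,M)$ with the block's matrix $M$.

An epoch can use up all of its blocks only by earning negative regret. This is the content of the next lemma, proved in Appendix B.

**Lemma 4.** There are absolute constants $C_0,C_1\ge1$ such that the following holds for every $u\in\mathcal K$. The sum of $r_t(u)$ over an epoch, excluding an aborting round, is at most $C_1P$. If the epoch completes all its blocks, the sum is at most $-C_1P$.

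We can now state the main result. Its proof is in Appendix C.

**Theorem 1.** Under Assumption 1, deterministic algorithms achieve the following guarantees.

1. Fix $\rho$ and $k\in[\Lambda,T]$. Algorithm 3 makes at most $Q_k=O(k^2L^4+k\rho^2L^3)$ LOO calls, and
$$\mathcal R_T=O\Big(\kappa\rho L+R\sqrt{TL\,\Omega_\rho/k}\Big).$$
It uses $O(\rho nL)$ space and $O(\rho n(T+LQ_k))$ additional time.
2. Fix $Q\le T^2$. With at most $Q$ calls, simultaneously for all $\rho\in[n]$ with $C\rho^3L^7\le Q$,
$$\mathcal R_T=O(\kappa\rho L)+\widetilde O\left(R\sqrt{T\Omega_\rho}\Big(\frac1{Q^{1/4}}+\frac\rho{\sqrt Q}\Big)\right).$$
3. With at most one call in every round, simultaneously for all $\rho\in[n]$,
$$\mathcal R_T=\widetilde O\Big(\kappa\rho+GR\rho^{9/4}+R(T^{1/4}+\rho)\sqrt{\Omega_\rho}\Big).$$

Item 2 with $Q=T$ is (2). In its range, each term of (2) is at most the corresponding term of (1), up to logarithms. For larger $\rho$, the expression in (1) is at least $\kappa T^{8/9}/\operatorname{polylog}T$, while (2) with $\rho=1$ gives $\widetilde O(\kappa+GRT^{3/4})$. So the improvement holds for every $\rho$.

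Item 2 uses $\widetilde O(n\min\{n,Q^{1/3}\})$ space, and the same amortized time per round or call. If $\rho$ is given, a single copy of Algorithm 3 attains (2) with $\widetilde O(\rho n)$ space and $\widetilde O(\rho nT)$ time.

## 5 A Matching Lower Bound

**Theorem 2.** Let $\alpha\le1/(2GR)$, so that $\kappa=2/\alpha$. Let $1\le\rho\le T$, $Q\ge1$ and $0\le\omega\le G^2T$. There is a dimension $n=\operatorname{poly}(Q,T)$ in which every algorithm that plays feasible points and makes at most $Q$ calls has an instance with $\Omega_\rho\le\omega$ and
$$\mathbb E\,\mathcal R_T\ge\frac1C\left(\kappa\rho\log\Big(1+\frac{G^2R^2T}{\kappa^2\rho^2}\Big)+\frac{R\sqrt{T\omega}}{Q^{1/4}}\right).$$
The losses are quadratics that are $\alpha$-exp-concave, $G$-Lipschitz and $(G/R)$-smooth on $3R\mathcal B$. For a deterministic algorithm they form a fixed sequence. For a randomized algorithm they may depend on the oracle's earlier answers.

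The first term is of a classical kind; compare Abernethy et al. (2008). The second uses the mechanism of Aggarwal (2026), which couples fresh directions to a shared simplex. Since we need smooth exp-concave losses, we give a full proof in Appendix D.

Suppose that $\alpha\le1/(2GR)$, $\kappa\rho\le GR\sqrt T$ and $C\rho^4L^7\le Q\le T^2$. Together, the two theorems show that the minimax regret against adaptive adversaries with $\Omega_\rho\le\omega$ is
$$\widetilde\Theta\Big(\kappa\rho+R\sqrt{T\omega}\,/\,Q^{1/4}\Big).$$

## 6 Discussion

In the range above, the leading $\rho$ directions cost what they would cost with exact projections, and the oracle budget affects only the tail term. Against adaptive adversaries, smoothness does not improve the rate.

We have not determined the minimax regret for $Q^{1/4}\ll\rho\ll Q^{1/2}$. Some restriction on $\rho$ is necessary. The second instance in Appendix D has gradients of rank at most $4\lceil\sqrt Q\rceil$, so at that rank regret of order $GRT/Q^{1/4}$ can be forced even with a zero tail. Reducing the term $k\rho^2$ in Theorem 1 to $k\rho$ would essentially close the gap.

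## References

- J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
- D. Atkinson, P. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. Mathematical Programming 69, 1995.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- T. van Erven, W. Koolen. MetaGrad: multiple learning rates in online learning. NeurIPS, 2016.
- D. Garber. Efficient online linear optimization with approximation algorithms. NeurIPS, 2017.
- D. Garber, B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. COLT, 2022.
- D. Garber, B. Kretzu. Projection-free online exp-concave optimization. arXiv:2302.04859, 2023.
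- M. Ghashami, E. Liberty, J. Phillips, D. Woodruff. Frequent Directions: simple and deterministic matrix sketching. SIAM Journal on Computing, 2016.
- A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, D. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
- J. Halbey, K. Welzel, S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315, 2026.
- E. Hazan. *Introduction to Online Convex Optimization*. arXiv:1909.05207, 2019.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- E. Hazan, W. Hu, Y. Li, Z. Li. Online improper learning with an approximation oracle. NeurIPS, 2018.
- E. Hazan, S. Kale. Projection-free online learning. ICML, 2012.
- E. Hazan, E. Minasyan. Faster projection-free online learning. COLT, 2020.
- H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford. Efficient second order online learning by sketching. NeurIPS, 2016.
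- Z. Mhammedi. Exploiting the curvature of feasible sets for faster projection-free online learning. Preprint, 2022.
- Z. Mhammedi, K. Gatmiry. Quasi-Newton steps for efficient online exp-concave optimization. arXiv:2211.01357, 2022.
- A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Mathematics of Operations Research, 2010.
- M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
- Y.-H. Wang, P. Zhao, Z.-H. Zhou. A simple, optimal and efficient algorithm for online exp-concave optimization. arXiv:2512.23190, 2025.
- J. Weibel, P. Gaillard, W. Koolen, A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## Appendix A. Proof of Lemma 3

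**Item 1.** At the start of each round, $\|\xi_j\|\le\theta2^{-j}$ for all $j$. Since $\gamma_j\le10$, every tested point is within $A$-distance $40\theta=1/10$ of $y$.

The vector $\pi$ of axis weights satisfies $\|\pi\|\le2^{-J}/4$ and $\|\pi\|_1\le\sqrt d\,\|\pi\|\le1/4$. The level weights sum to less than $1/2$. Hence $x_t$ is a convex combination of feasible points, and
$$x_t=y-U\sum_{j=0}^J\gamma_j\xi_j+e_t,\tag{4}$$
where $e_t$ is the same combination of the test errors.

By Lemma 2, each error has seminorm $\|\cdot\|_{kW/\nu}$ at most $38$, and therefore so does $e_t$. We bound $\sqrt k\,\|e_t\|$ in three parts.

- The center point contributes at most $38$.
- The level points contribute at most $38\sum_{j<J}2^{-j-2}(1+2^j/J)\le38$.
- An axis error $e$ obtained with projector $\Pi$ satisfies $\sqrt k\|\Pi e\|\le38$ and $\sqrt k\|e-\Pi e\|\le38\cdot2^J$. The vectors $e-\Pi e$ of different axis tests are orthogonal. So the axis points contribute at most $38(\|\pi\|_1+2^J\|\pi\|)\le19$.

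Thus $\|e_t\|_M\le C$. Since $B\preceq A$ and $B\preceq M$, we also get $\|x_t-y\|_B\le1/10+C$.

**Item 2.** Put $g_t=U^\top h_t$ and $\sigma_j=\xi_j+\dots+\xi_J$. Then
$$\sum_{j=0}^J\gamma_j\xi_j=5\sigma_0+\frac5J\sum_{j=1}^J\sigma_j .$$
A carry from level $j$ occurs only when all finer levels have just carried. So each round adds $g_t$ to $\sigma_j$, and a carry from level $j$ then resets $\sigma_j$ to zero from a norm above $\theta2^{-j}$. The vector $\sigma_0$ is never reset.

Let $n_j$ count the carries from level $j$, and let $\sigma_{j,t}$ be the value of $\sigma_j$ at the start of round $t$. Summing the identity $2\langle g,\sigma\rangle=\|\sigma+g\|^2-\|\sigma\|^2-\|g\|^2$ gives
$$2\sum_t\langle g_t,\sigma_{0,t}\rangle=\|U^\top h\|^2-\sum_t\|g_t\|^2,\qquad2\sum_t\langle g_t,\sigma_{j,t}\rangle\ge n_j\theta^24^{-j}-\sum_t\|g_t\|^2\quad(j\ge1).$$
Since $UU^\top\preceq A^{-1}\preceq B^{-1}$, we have $\|g_t\|^2\le q_t$. Also $\langle h_t,e_t\rangle\le C\|h_t\|_{M^{-1}}\le Cq_t$. The claim follows from (4) and $\chi=J^{-1}\sum_jn_j4^{-j}$.

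**Item 3.** In every test, $N/s$ differs from $I$ by a matrix of rank at most $12\rho$, and its norm is at most $k(1+T^2)$. So a test at $(s,\Pi)$ costs $O(s+\Lambda)$ calls. Steps 1 and 2 therefore cost $O(k+\rho\Lambda)$.

We always have $\chi\le2$, so $\sum_jn_j4^{-j}\le2J$. Level $j$ is tested at most $1+n_{j+1}$ times. Step 3 therefore costs
$$O\Big(\sum_{j<J}(1+n_{j+1})(kJ^24^{-j}+\Lambda)\Big)=O(kJ^3+J4^J\Lambda),$$
and $4^J\le16\rho$. ∎

## Appendix B. Proof of Lemma 4

Discard the aborting round, if there is one. Then $\Delta\le\nu/2$ throughout. Let $V_t$ be the covariance of the epoch's gradients through round $t$, and let $V$ be its final value. We have $\mu\ge1$ and $1/T\le\nu\le\mu$. By (3) and the concavity of $\log\det$,
$$\log\det(I+V/\mu)\le\log\det(I+V/\nu)\le4\rho\log(1+T^2)+2\rho\le\Lambda.\tag{5}$$

**Step 1: the total charge is at most $14k$.** Consider a round $t$ in a block with frozen sketch $W$. The earlier rounds of the block have total charge below $\theta$, so their outer products sum to at most $\theta(\nu I+W)$. Together with (3), this gives
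$$\epsilon I+V_{t-1}\preceq2(\epsilon I+W)\qquad\text{for }\epsilon\in\{\nu,\mu\}.$$
Using $\min\{1,2x\}\le3\log(1+x)$ and (5), we obtain
$$\sum_t\min\{1,\ell_t(\epsilon)\}\le3\sum_t\log\frac{\det(\epsilon I+V_t)}{\det(\epsilon I+V_{t-1})}\le3\Lambda .$$

The choice of parameters gives
$$\|h_t\|_{B^{-1}}^2=\frac k\Lambda\ell_t(\mu),\qquad\|h_t\|_{M^{-1}}^2=\frac{k^2}{T\Lambda}\ell_t(\nu),\qquad\ell_t(\mu)\le\min\{1,\ell_t(\nu)\}.$$
So $\sum_t\|h_t\|^2_{B^{-1}}\le3k$. By Cauchy–Schwarz, the rounds with $\ell_t(\nu)\le1$ contribute at most $\sqrt3k$ to $\sum_t\|h_t\|_{M^{-1}}$. There are at most $3\Lambda$ other rounds, and each has $\|h_t\|_{M^{-1}}\le1+\|h_t\|_{B^{-1}}^2$. Since $\Lambda\le k$, we conclude that $\sum_tq_t\le14k$.

**Step 2: removals.** Fix $u\in\mathcal K$. By Lemma 2 and $N\preceq M$, every cut of the epoch's state satisfies $m(u)\ge2\|c\|_{M^{-1}}$. In particular, $\Phi(u)\ge0$.

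A removed cut has either $p\in[1/2,1]$, or $p<1/2$ and $m(u)>1/3$. In both cases its removal lowers $\Phi(u)$ by at least $1/4$. Lemma 1(3) with $B_0=kI$ and $\bar M=k(I+V/\nu)$ shows that at most $32\Lambda$ cuts are listed between operations.

**Step 3: one block.** Let $y,A,B,M,U$ be the block's frozen quantities, and let $h,q$ be as in Lemma 3. The matrix $A^{-1}-UU^\top$ lies between $0$ and $I/k$, and it vanishes on $\operatorname{range}(W)$. Since $M$ acts as $kI$ on $\ker W$, it follows that
$$\|v\|_{A^{-1}}^2\le\|U^\top v\|^2+\|v\|_{M^{-1}}^2\qquad\text{for all }v.\tag{6}$$

*The change of base.* Let $B',A'$ be the matrices just after this change. The new sketch satisfies $W-\frac\nu2I\preceq W'\preceq W+\sum_t\nabla_t\nabla_t^\top$. Hence $B'\succeq B/2$ and $A'\succeq A/2$. The potential increases by at most
$$\frac k\mu\sum_t\langle\nabla_t,y-u\rangle^2\le\frac{2k}\mu\sum_t\langle\nabla_t,x_t-u\rangle^2+2\sum_t\ell_t(\mu)\|x_t-y\|_B^2\le\frac\eta\kappa\sum_t\langle\nabla_t,x_t-u\rangle^2+Cq.\tag{7}$$
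The last step uses $P\ge2\kappa\Lambda$ and Lemma 3(1).

*The pushes.* The closing rules give $\|U^\top h'\|\le2\theta$ and $\|h'\|_{M^{-1}}\le\min\{q,\theta\}$. By (6), $\|h'\|_{A'^{-1}}\le4\theta$. So the first Push moves $y$ to $y-A'^{-1}h'$.

Put $h''=h-h'$, which is zero if there is no closing round. By Lemma 1(1), apart from removals the pushes change $\Phi(u)$ by at most
$$\begin{aligned}
&-2\langle h,y-u\rangle+\|h'\|_{A'^{-1}}^2+2\langle h'',A'^{-1}h'\rangle+\|h''\|_{B'^{-1}}^2\\
&\qquad\le-2\langle h,y-u\rangle+2\|h\|_{A^{-1}}^2+2\|h''\|_{B^{-1}}^2\\
&\qquad\le-2\langle h,y-u\rangle+2\|U^\top h\|^2+Cq .
\end{aligned}\tag{8}$$
The last line uses (6) and $\|h\|^2_{M^{-1}}\le2\|h'\|_{M^{-1}}^2+2\|h''\|_{B^{-1}}^2\le4q$.

*The cut.* If the block ended with a direction, then $q<\theta$, so $A'\preceq(1+\theta)A$. Removals only decrease the metric. After the Push, the tested point is therefore within distance $\sqrt{1+\theta}/10+4\theta<1/9$ of the state's point, in the current metric. By Lemma 1(2), the Cut adds at most $1/8$.

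*Combining the changes.* By the definition of $r_t$,
$$2\eta\sum_tr_t(u)=2\langle h,y-u\rangle+2\sum_t\langle h_t,x_t-y\rangle-\frac\eta\kappa\sum_t\langle\nabla_t,x_t-u\rangle^2 .$$
Let $D$ be the change in $\Phi(u)$ over the block, apart from removals. Adding (7), (8) and Lemma 3(2) gives
$$2\eta\sum_tr_t(u)+D\le-3\|U^\top h\|^2-5\theta^2\chi+Cq+\tfrac18\mathbf 1[\text{the block ends with a cut}].\tag{9}$$

If the block was closed by $\|\xi_0\|>\theta$, all finer counters are zero, so $\|U^\top h\|>\theta$. Any other closed block has $\chi\ge1$ or $q\ge\theta$. For every closed block, the right side of (9) is thus at most $(C+1)q-\theta^2$.

If the last block is unfinished, we perform its change of base and Push$(h')$ in the analysis only. Then (9) holds for it too.

**Step 4: summation.** Let $n_{\rm cl}$ and $n_{\rm cut}$ count the closed blocks and the blocks ending with a cut. Initially $\Phi(u)\le4k$. Summing (9) and using Steps 1 and 2, we get
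$$2\eta\sum_tr_t(u)\le Ck-\theta^2n_{\rm cl}+\frac{n_{\rm cut}}8-\frac{n_{\rm cut}-32\Lambda}4\le2C_1k-\theta^2(n_{\rm cl}+n_{\rm cut}).$$
Here $C_1\ge1$ is an absolute constant that does not depend on $C_0$. Divide by $2\eta=2k/P$ and take $C_0=4C_1/\theta^2$. ∎

## Appendix C. Proof of Theorem 1

**Item 1: regret.** Put $P_*=\sqrt{2T\Lambda\Omega_\rho/(\rho k)}$. By (3), an epoch can abort only if $P<P_*$. By Lemma 4, the epochs with $P<P_*$ contribute $O(P_*)$ to $\sum_tr_t(u)$, including their aborting rounds.

Suppose the remaining epochs have parameters $P',2P',\dots,2^iP'$. All but the last complete their blocks. So together they contribute at most
$$-C_1(1+2+\dots+2^{i-1})P'+C_12^iP'=C_1P' .$$
Since $P'\le2\max\{\kappa\Lambda,P_*\}$, the regret bound follows.

**Item 1: oracle calls.** An aborted epoch has $P<P_*\le\sqrt2T$. A completed epoch has $C_1P\le3T$, because $r_t(u)\ge-3$. So there are $O(L)$ epochs, each with $O(k)$ blocks. Lemma 3(3) and $J=O(L)$ give the bound $Q_k$.

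**Item 1: time and space.** By Lemma 1(3), every state has $O(\Lambda)$ listed cuts, including the states inside Test. Every base matrix is a multiple of $I$ plus a matrix of rank $O(\rho)$.

Let $F$ have the listed cut vectors as columns, and store $B^{-1}F$ and $(I+F^\top B^{-1}F)^{-1}$. If $n<\Lambda$, store $A^{-1}$ instead. By the Woodbury and block-inversion formulas, applying $A^{-1}$, inserting a cut and removing a cut each take $O(\Lambda n)$ time. Every piece of a Push except the last removes a cut. Test keeps only running sums for its removed cuts.

Within a block, $N^{-1}$ is available from the SVD of the sketch, with a rank-one update for each axis test. Computing this SVD, $U$ and the new factorization takes $O(\Lambda^2n)$ time per block, which the call bound absorbs. All other work, including sketching, takes $O(\rho n)$ amortized time per round.

**Item 2.** Run a copy of Algorithm 3 for each $\rho'=1,2,4,\dots$, up to the first power of two that is at least the largest admissible $\rho$. Give this copy the parameter
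$$k=c_0\min\Big\{\frac{\sqrt Q}{L^{5/2}},\ \frac Q{\rho'^2L^4}\Big\}.$$
For a small absolute constant $c_0$, the $O(L)$ copies make at most $Q$ calls in total. If the constant $C$ in the statement is large enough, each has $\Lambda\le k\le T$.

We combine the copies through a common surrogate loss, as in van Erven and Koolen (2016). After the combined play $x_t$, every copy receives the loss $-r_t(\cdot)$. On $\mathcal K$, its gradient is $\nabla_t$ times a scalar in $[1/2,3/2]$, and it is $\alpha'$-exp-concave for $\alpha'=4/(9\kappa)$. So the copies are run with parameters $3G/2$ and $9\kappa/2$, and their spectral tails are at most $\frac94\Omega_{\rho'}$.

Let $x_t$ be the average of the copies' points, with weights proportional to $\exp(-\alpha'\cdot\text{cumulative loss})$. For $\alpha'$-exp-concave losses, this rule has regret at most $\log(\text{number of copies})/\alpha'$ against each copy (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

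Since $r_t(x_t)=0$, the sum $\sum_tr_t(u)$ is at most $O(\kappa\log(2L))$ plus the regret of any copy. Apply Item 1 to the copy with $\rho\le\rho'<2\rho$.

**Item 3.** For $j=0,\dots,\lfloor\log_2T\rfloor$, let $\mathcal A_j$ be the algorithm of Item 2 with budget $2^j$ and horizon $2^{j+1}$. If $j=0$ or no rank is admissible, then $2^j=O(1)$, and we let $\mathcal A_j$ always play $x_0$.

Call $\mathcal A_j$ *ready* unless it is waiting for an oracle answer. In each round, the ready algorithm with the largest index $j$ plays, and it alone sees the loss. If $\mathcal A_{j+1}$ exists, the round's oracle call answers its pending query.

Since $\mathcal A_{j+1}$ makes at most $2^{j+1}$ calls, $\mathcal A_j$ never exceeds its horizon. The last algorithm's horizon exceeds $T$. The total regret is at most the sum of the algorithms' regrets on their own subsequences, which we pad with zero losses.

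If $\rho$ is admissible for $\mathcal A_j$, its regret is $\widetilde O(\kappa\rho+(T^{1/4}+\rho)\sqrt{\Omega_\rho})$. Otherwise $2^j=\widetilde O(\rho^3)$. In that case use rank $1$, whose tail on the subsequence is at most $2^{j+1}$. The regret is then $\widetilde O(\kappa+2^{3j/4})=\widetilde O(\kappa+\rho^{9/4})$. Summing over $j$ completes the proof. ∎

## Appendix D. Proof of Theorem 2

It suffices to force each term separately. Take $G=R=1$, $x_0=0$ and $\phi(s)=s+2\alpha s^2$. For $|s|\le1/4$ we have $\phi'\in[1/2,3/2]$ and $\phi''=4\alpha\ge\alpha(\phi')^2$. Every nonzero loss below is $\phi$ applied to an affine function that has slope at most $1/12$ and is bounded by $1/4$ on $3\mathcal B$. So the losses have the stated regularity.

### D.1 The rank term

Let $\mathcal K=\mathcal B$, $s_0=128\rho/\alpha^2$ and $y=0$. Make $\lfloor T/\rho\rfloor$ passes over the coordinates $i=1,\dots,\rho$. At coordinate $i$ of pass $s$, draw a uniform sign $\sigma$, use the loss
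$$f_t(x)=\phi\big(\sigma(x(i)-y(i))/16\big),$$
and then subtract $4\sigma/(\alpha(s+s_0))$ from $y(i)$. Use zero losses after the last pass, or once $\|y\|>1/2$.

Each step is shorter than $1/2$, so $y\in\mathcal K$ throughout. We have $\Omega_\rho=0$, and $\mathbb Ef_t(x_t)\ge0$ because $\sigma$ is independent of the past.

Completing the square shows inductively that $y$ minimizes $\frac{\alpha s_0}{128}\|x\|^2+\sum_tf_t(x)$. It also shows that a step in pass $s$ lowers the minimum by $1/(8\alpha(s+s_0))$.

The process $y$ is a martingale with $\mathbb E\|y\|^2\le16\rho/(\alpha^2s_0)=1/8$. By Doob's inequality, all passes are completed with probability at least $1/2$. Comparing with the final $y$ gives
$$\mathbb E\,\mathcal R_T\ge\frac\rho{16\alpha}\log\Big(1+\frac{\lfloor T/\rho\rfloor}{1+s_0}\Big)\ge\frac{\kappa\rho}C\log\Big(1+\frac T{\kappa^2\rho^2}\Big).$$
By averaging, some fixed choice of signs attains this bound.

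### D.2 The tail term

**The set.** Let $m=2\lceil\sqrt Q\rceil$ and $\tau=1/(48m^3)$. We use orthonormal vectors $e_j,a_i,b_{ij}$ for $i,j\in[m]$. The $e_j$ are coordinate vectors. Each $a_i$ and each $b_{ij}$ is drawn independently and uniformly from $\{\pm N^{-1/2}\}^N$, on its own group of $N$ coordinates. Hiding random directions in this way is standard; see Woodworth and Srebro (2016). Put
$$v_{ij}=\tfrac12\Big(e_j+b_{ij}+m^{-1/2}\sum_{l\le i}a_l\Big),\qquad\delta_i=2\tau(m-i),$$
$$\mathcal K=\operatorname{conv}\Big(\{0\}\cup\bigcup_{i,j}(v_{ij}+\delta_i\mathcal B)\Big)\subseteq\mathcal B .$$
To minimize $\langle w,\cdot\rangle$, the oracle returns the best of $0$ and the points $v_{ij}-\delta_iw/\|w\|$, breaking ties in a fixed order. For $w=0$ it returns $0$. The *label* of the answer is $0$ or $(i,j)$ accordingly.

**The losses.** The adversary keeps a level $i$, initially $1$, and a set $Z$, initially empty. When an answer has label $(i,j)$ with $i$ the current level, it adds $j$ to $Z$. When $|Z|=m/2$, it increases the level and empties $Z$. Since $Q\le m^2/4$, the level never exceeds $m$.

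After seeing $x_t$, the adversary uses
$$f_t(x)=\phi(\epsilon\langle d_t,x\rangle),\qquad d_t=-a_i+m^{-1/2}\sum_{j\in Z}e_j,\qquad\epsilon=\tfrac1{16}\sqrt{\omega/T}.$$
Here $\|d_t\|^2\le3/2$, so the gradients have norm at most $2\epsilon$, and $\Omega_\rho\le\omega$. They span at most $2m$ dimensions.

**Hidden vectors stay hidden.** Call $a_l$ *hidden* while $l$ exceeds the current level. Call $b_{lj}$ hidden until the label $(l,j)$ is returned. Let $\mathcal E$ be the event that every query or play $w$ satisfies $|\langle w,g\rangle|\le\tau\|w\|$ for each vector $g$ hidden at that time.

For such a query, and for $l$ above the current level $i$,
$$\langle w,v_{lj}-v_{ij}\rangle\ge-\tfrac32(l-i)\tau\|w\|\qquad\text{whenever }b_{ij}\text{ and }b_{lj}\text{ are hidden}.\tag{10}$$
Since $\delta_i-\delta_l=2\tau(l-i)$, the label $(l,j)$ then loses to $(i,j)$.

Inequality (10) does not cover an index $j$ whose tag $b_{ij}$ is already known. To cover every $j$, we give each vertex $Q+1$ copies. That is, we replace $b_{ij}$ by independent tags $b_{ij}^0,\dots,b_{ij}^Q$, each on its own coordinates, and include the balls around all the resulting vertices $v_{ij}^r$ in $\mathcal K$. Labels now also record $r$, the adversary ignores $r$, and a tag is hidden until its own label is returned. We use this final construction from now on.

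For every $(i,j)$, some copy always has a hidden tag. Applying (10) to that copy shows inductively that no answer lies above the current level before the first violation of $\mathcal E$.

To bound $\Pr(\mathcal E^c)$, fix the algorithm's random seed. Fix also a list of $Q$ labels that never exceeds the level it induces. Simulate the interaction with the answers prescribed by this list, stopping if the algorithm is undefined or exceeds its budget. In this simulation, all queries and plays made while $g$ is hidden are independent of $g$. By Hoeffding's inequality, each violates the condition for $g$ with probability at most $2e^{-N\tau^2/2}$.

The real interaction agrees with one of these simulations up to and including its first violation. With $Y=m^2(Q+1)+m$, a union bound gives
$$\Pr(\mathcal E^c)\le2Y^{Q+1}(Q+T)\,e^{-N\tau^2/2}\le\frac1{200\sqrt m}$$
for a suitable $N=\operatorname{poly}(Q,T)$. This also holds for the smaller value $\tau=1/(48m^3(Q+1))$, which we adopt, in $\delta_i$ as well, to allow for the copies.

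**The regret.** Let $u=\frac1m\sum_jv^0_{mj}\in\mathcal K$. In every round,
$$\langle d_t,u\rangle=\frac{|Z|/m-1}{2\sqrt m}\le-\frac1{4\sqrt m}.$$

Write $x_t=\sum\pi^r_{lj}v^r_{lj}+z$, with nonnegative weights of sum at most $1$ and $\|z\|\le2\tau m$. On $\mathcal E$, a vertex with a hidden tag has weight
$$\pi^r_{lj}=2\langle b^r_{lj},x_t-z\rangle\le6\tau m.$$
Such vertices therefore have total weight at most $6\tau m^3(Q+1)=1/8$.

Every vertex has inner product at least $-1/(2\sqrt m)$ with $d_t$. A vertex that has been returned has nonnegative inner product, because it lies either below the current level or at that level with $j\in Z$. Hence
$$\langle d_t,x_t\rangle\ge-\frac1{16\sqrt m}-3\tau m\ge-\frac1{8\sqrt m}.$$

Since $\phi'\ge1/2$, the regret on $\mathcal E$ is at least $\epsilon T/(16\sqrt m)$. It is always at least $-4\epsilon T$. Therefore
$$\mathbb E\,\mathcal R_T\ge\frac{\epsilon T}{32\sqrt m}\ge\frac{\sqrt{T\omega}}{C\,Q^{1/4}}.$$
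By averaging, some fixed choice of the random vectors attains this bound. For a deterministic algorithm, that choice also fixes the loss sequence. ∎
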